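# Hedge against Best Response: A Tight Game-dependent 1/T Last-iterate Rate for Two-player Zero-sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo and Mu studied Hedge with a small constant learning rate $\eta$ against a best-responding opponent. For square zero-sum games with a unique interior Nash equilibrium (NE) and a non-singularity condition, they bound the Kullback-Leibler (KL) divergence to the NE by $O(\eta)$ after $O(\eta^{-2})$ stages. We remove all assumptions on the game and determine the best possible last-iterate rate. Our constants depend on the game. In every finite zero-sum game and for small $\eta$, the Hedge player stays within $O(\eta)$ of a single NE strategy, in both $\ell_1$ norm and KL divergence, after $O(\eta^{-1}\ln(1/\eta))$ stages. If the learning rate varies and multiplies only the newest payoff, a schedule that depends only on the horizon $T$ gives error $O(1/T)$ in every game. This order is optimal for that update. In one fixed $3\times4$ game with pure best responses, no sequence of learning rates brings the $\ell_1$ error below $1/(6t)$ at any stage $t$. If the Hedge player has a fully mixed optimal strategy, or the opponent has a unique optimal strategy, a schedule tuned to the game and the horizon gives exponentially small error.

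**Key Words:** Last-iterate convergence, Asymmetric paradigm, Hedge algorithm, Error bound, Lower bound

## 1 Introduction

No-regret learning is a standard way to solve two-player zero-sum games. When one player runs Hedge and the other best responds, the time-averaged strategies approach a Nash equilibrium (NE) at rate $O(T^{-1/2})$ [6]. The stage strategies are harder to control. In self-play, Hedge moves away from an interior NE [1]. Optimistic variants restore last-iterate convergence, at a linear rate when the NE is unique [4, 16], but these results require both players to use them.

An asymmetric alternative keeps the best-responding opponent. Guo, Mu and Yang [10] named this the *Hedge-myopic system* and proved that it is eventually periodic in non-singular rational games with a unique interior NE. Guo and Mu [9, Theorem 1] considered $n\times n$ games with a unique interior NE and a non-singularity condition. For a small learning rate $\eta$, their theorem gives $\mathrm{KL}(x^*\|x_t)\le C\eta$ after order $\eta^{-2}$ stages. With horizon $T$, this is $O(T^{-1/2})$ in KL divergence and $O(T^{-1/4})$ in norm. They ask what happens when the NE is not unique or not interior, and whether a faster rate is possible.

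The system is also entropic mirror descent on a piecewise linear function. For arbitrary games, the best last-iterate guarantee we know comes from this viewpoint and is $O(T^{-1/2})$ in exploitability [12]. See [2] for sharp Euclidean results with constant steps. On a fixed piecewise linear function, Euclidean subgradient methods with geometric steps or restarts converge linearly [7, 17], and so does restarted mirror descent with $\ell_p$ mirror maps [5]. These arguments do not cover the entropy near the boundary of the simplex. For least squares, Malitsky and Posch [13] prove a linear rate for entropic mirror descent when the limit is strictly positive, and a sublinear rate in general.

The closest work on the boundary case concerns boosting, where the weak learner acts as a best responder. Mukherjee, Rudin and Schapire [14] and Telgarsky [15] obtain instance-dependent $O(1/T)$ rates for the training loss, with matching examples. Their bounds concern particular step rules, namely AdaBoost's step and line searches. Our splitting of the actions into two groups parallels their decomposition of the training set.

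This paper answers both questions of [9]. We extend their theorem to every finite zero-sum game and shorten the waiting time to $O(\eta^{-1}\ln(1/\eta))$. In the games of [9], we also lower the KL bound to $O(\eta^2)$. We then let the learning rate vary, applying each rate only to the newest payoff, and obtain the following $\ell_1$ errors for the Hedge player. Here $\rho<1$, the constants and the schedule may depend on the game.

| Class of games | At a known horizon $T$ | At all stages $t$ |
|---|---|---|
| Hedge player has a fully mixed optimal strategy | $O(\rho^T)$ | $O(\rho^t)$ |
| Opponent has a unique optimal strategy | $O(\rho^T)$ | $\Theta(1/t)$ |
| All games | $\Theta(1/T)$ | $\Theta(1/t)$ |

The upper bounds hold for every game in the class and all best responses. Each $\Theta$ means that some game in the class, played with pure best responses, forbids a better order for *every* sequence of learning rates. In particular, the linear convergence of Euclidean methods on piecewise linear functions has no general entropic counterpart. Because our constants depend on the game, we do not improve the $O(T^{-1/2})$ bounds that hold uniformly over games.

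**Paper Organization:** Section 2 fixes notation and recalls the tools we use. Section 3 states and proves the convergence results. Section 4 analyzes two examples that give the lower bounds. Section 5 lists limitations and open problems.

## 2 Preliminary

### 2.1 Zero-sum game

Player X has actions $\mathcal I=\{1,\dots,n\}$ with $n\ge2$, and Player Y has actions $\mathcal J=\{1,\dots,m\}$. Under mixed strategies $x\in\Delta(\mathcal I)$ and $y\in\Delta(\mathcal J)$, Player Y pays $x^TAy$ to Player X. Let $v$ be the value, and let $X^*$ and $Y^*$ be the sets of optimal (NE) strategies. We write $\|\cdot\|$ for the $\ell_1$ norm and $\mathrm{KL}(p\|x)=\sum_ip(i)\ln(p(i)/x(i))$.

Except in Section 4, we rescale $A$ so that $\max a_{ij}-\min a_{ij}\le1$. Let $B$ have entries $a_{ij}-v\in[-1,1]$. For mixed strategies $x,x',y$,

$$|(x-x')^TBy|\le\tfrac12\|x-x'\|.\tag{1}$$

The *exploitability* of $x$ is $g(x)=-\min_jx^TBe_j\ge0$. It vanishes exactly on $X^*$, and (1) gives $g(x)\le\frac12\mathrm{dist}(x,X^*)$. We use two classical facts.

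**Strict complementarity [8].** There is an NE $(\bar x,\bar y)$, with supports $\mathcal I^*$ and $\mathcal J^*$, such that $e_i^TB\bar y<0$ for $i\notin\mathcal I^*$ and $\bar x^TBe_j>0$ for $j\notin\mathcal J^*$.

Every $p\in X^*$ satisfies $p^TB\ge0$ and $p^TB\bar y=0$. Hence $p$ is supported in $\mathcal I^*$, and $p^TBe_j=0$ for $j\in\mathcal J^*$. Put
$$\gamma(p)=\min_{j\notin\mathcal J^*}p^TBe_j,$$
with $\gamma(p)=1$ if $\mathcal J^*=\mathcal J$. Let $\gamma=\gamma(\bar x)\in(0,1]$.

**Hoffman's bound [11].** There is $H\ge1$, depending only on $A$, such that all mixed strategies satisfy

$$\mathrm{dist}(x,X^*)\le Hg(x),\qquad \mathrm{dist}(y,Y^*)\le H\max_ie_i^TBy.\tag{2}$$

### 2.2 Hedge algorithm

Given learning rates $\eta_t$ and opponent strategies $y_t$, Hedge updates

$$x_{t+1}(i)=\frac{x_t(i)\exp(\eta_te_i^TAy_t)}{\sum_kx_t(k)\exp(\eta_te_k^TAy_t)}.\tag{3}$$

Replacing $A$ by $B$ does not change (3). Put $\ell_t=By_t$ and $\varphi_t=\ln\sum_ix_t(i)e^{\eta_t\ell_t(i)}$. For every $p$ supported in the support of $x_t$,

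$$\mathrm{KL}(p\|x_{t+1})=\mathrm{KL}(p\|x_t)+\varphi_t-\eta_tp^T\ell_t,\qquad \varphi_t\le\eta_tx_t^T\ell_t+\eta_t^2/8.\tag{4}$$

The identity follows from (3), and the inequality is Hoeffding's lemma [3, Lemma A.1]. We also use Pinsker's inequality $\|p-x\|^2\le2\,\mathrm{KL}(p\|x)$. Together with (4) for $p=x_t$, it gives $\|x_{t+1}-x_t\|\le\eta_t/2$.

## 3 Last-iterate Convergence in Arbitrary Zero-sum Games

The main bounds need no assumption on the game. Some sharper bounds use the following one.

**Assumption 1:** $e_i^TAy<v$ for every $i\notin\mathcal I^*$ and every $y\in Y^*$.

It holds vacuously if Player X has a fully mixed optimal strategy. It also holds if $Y^*$ is a single point, since that point is $\bar y$. So it covers every game with a unique NE, including all games treated in [9].

The action rules are as follows. Player X starts from the uniform strategy $x_1$ and follows (3). Player Y chooses any $y_t\in\arg\min_yx_t^TAy$, so that $x_t^T\ell_t=-g(x_t)$. For constant $\eta_t$ this is exactly the system of [9]. Write
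$$\tau_t=\sum_{s<t}\eta_s,\qquad \hat y_t=\frac1{\tau_t}\sum_{s<t}\eta_sy_s.$$

**Theorem 1.** *For every game there are constants $\eta_0,c,C>0$ with the following property. Let $\eta_0\ge\eta_1\ge\eta_2\ge\cdots>0$, and define*

$$\varepsilon_1=1,\qquad\varepsilon_{t+1}=\max\{e^{-c\eta_t}\varepsilon_t,\ \eta_t\}.\tag{5}$$

*For every sequence of best responses there is $x^*\in X^*$ such that:*

*(a) For all $t$, $\|x_t-x^*\|\le C\varepsilon_t$ and $\mathrm{KL}(x^*\|x_t)\le C\varepsilon_t$.*

*(b) For all $t\ge2$, $\max_ie_i^TA\hat y_t-v\le(2\ln n+1)/\tau_t$.*

*(c) Under Assumption 1, $\mathrm{KL}(x^*\|x_t)\le C(\varepsilon_t^2+e^{-c'\tau_t})$ for all $t$, where $c'>0$ depends only on the game.*

**Remark.** For a constant rate $\eta\le\eta_0$, we have $\varepsilon_t=\max\{\eta,e^{-c\eta(t-1)}\}$. So after $O(\eta^{-1}\ln(1/\eta))$ stages, the KL divergence stays $O(\eta)$ in every game and $O(\eta^2)$ under Assumption 1. Section 4 shows that both orders are attained. The norm bound is $O(\eta)$ in every game, whereas applying Pinsker's inequality to an $O(\eta)$ divergence gives only $O(\sqrt\eta)$.

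### 3.1 SHBR paradigm

Theorem 1 reduces the choice of learning rates to the scalar recursion (5). We call the resulting method the *Scheduled Hedge–Best Response* (SHBR) paradigm.

> **Algorithm 1: The SHBR paradigm**
>
> **Input:** horizon $T$; learning rates $\eta_t$, by default $\eta_t=T/(t+T^{2/3})^2$.
>
> **Initialization:** $x_1=(1/n,\dots,1/n)$.
>
> **For** $t=1,\dots,T-1$: choose a best response $y_t$ to $x_t$, and compute $x_{t+1}$ by (3).
>
> **Output:** $x_T$.

The pseudocode in [9] multiplies the whole payoff history by the current rate. Halving that rate replaces $x$ by the normalized vector $(\sqrt{x(i)})_i$, which in general moves an NE strategy. We therefore apply each rate only to the new payoff. Proposition 1(c) shows that the other form cannot achieve $O(1/t)$ at all stages.

**Theorem 2.** *In every game and for all best responses, the following hold for some $x^*\in X^*$.*

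*(a) The default schedule gives $\|x_T-x^*\|+\mathrm{KL}(x^*\|x_T)\le C/T$, where $C$ depends only on the game.*

*(b) With $\eta_0,c$ from Theorem 1, the schedule $\eta_t=1/(\eta_0^{-1}+c(t-1))$ gives $\|x_t-x^*\|+\mathrm{KL}(x^*\|x_t)\le C/t$ for all $t$, where $C$ depends only on the game.*

*(c) Let $h>0$ be nondecreasing and unbounded, with $h(t)/t$ nonincreasing and square-summable. The schedule $\eta_t=h(t)/t$ gives $\|x_t-x^*\|+\mathrm{KL}(x^*\|x_t)\le Ch(t)/t$ for all $t$, where $C$ depends only on the game and $h$.*

The schedules in (a) and (c) use no information about the game beyond the scale of the payoffs.

**Theorem 3.** *Under Assumption 1 there are $\rho_0<1$ and $C$, depending only on the game, such that the following hold for every $\rho\in[\rho_0,1)$ and all best responses.*

*(a) If $\mathcal I^*=\mathcal I$, the schedule $\eta_t=\eta_0\rho^{t-1}$ gives, for some $x^*\in X^*$ and all $t$, $\|x_t-x^*\|\le C\rho^t$ and $\mathrm{KL}(x^*\|x_t)\le C\rho^{2t}$.*

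*(b) For $N=\lceil T/2\rceil$, the schedule $\eta_t=\eta_0\rho^{\max\{t-N,0\}}$ gives $\mathrm{dist}(x_T,X^*)\le C\rho^{T/2}$.*

### 3.2 Proof of Theorem 1

We first show that the actions in $\mathcal I^*$ keep a probability bounded away from zero. We then bound the mass outside $\mathcal I^*$ and treat it as a perturbation of the dynamics on $\mathcal I^*$. Finally, we show that the trajectory cannot drift along $X^*$.

For later use, we allow any positive $x_1$ with $\mathrm{KL}(\bar x\|x_1)\le R$ until we turn to parts (b) and (c). For the uniform start, take $R=\ln n$. Set

$$L=\frac{R+1+\ln n}{\min_{i\in\mathcal I^*}\bar x(i)},\qquad\kappa=e^{-L},\qquad\Lambda=H(1+L),\qquad\mu=\frac{\sqrt\kappa}H,$$
$$\theta=\frac{\gamma^2}{32},\qquad\eta_0=\frac\theta\Lambda,\qquad c=\frac1{4\Lambda}.$$

Then $\Lambda\ge\max\{1,R\}$, $\mu\le1$, $\eta_0\le1/32$ and $c\le1/4$.

Let $D(x)=\min_{p\in X^*}\mathrm{KL}(p\|x)$. Let $q_t$ be the mass of $x_t$ outside $\mathcal I^*$, and let $u_t$ be $x_t$ conditioned on $\mathcal I^*$. Then $\|x_t-u_t\|=2q_t$, and every $p\in X^*$ satisfies

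$$\mathrm{KL}(p\|x_t)=\mathrm{KL}(p\|u_t)-\ln(1-q_t).\tag{6}$$

So one point $p_t\in X^*$ attains both $D_t:=D(x_t)$ and $Q_t:=D(u_t)$. Moreover,

$$Q_t+q_t\le D_t,\qquad\|x_t-p_t\|\le2q_t+\sqrt{2Q_t}.\tag{7}$$

The sequence $u_t$ also obeys (3). By (1), $u_t^T\ell_t\le-g(x_t)+q_t\le-g(u_t)+2q_t$. Apply (4) to both sequences with $p=p_t$, and use $p_t^T\ell_t\ge0$. This gives

$$D_{t+1}\le D_t-\eta_tg(x_t)+\eta_t^2/8,\tag{8}$$

$$Q_{t+1}\le Q_t-\eta_tg(u_t)+\eta_ta_t,\qquad a_t:=2q_t+\eta_t/8.\tag{9}$$

The first lemma gives error bounds. Bounding coordinates from below through a KL divergence is standard; see [10, 16].

**Lemma 1.** *If $\mathrm{KL}(\bar x\|x)\le R+1$, then $x(i)\ge\kappa$ for $i\in\mathcal I^*$, and $D(x)\le\Lambda g(x)$. If $x$ is also supported in $\mathcal I^*$, then $\mathrm{KL}(p\|x)\le\|p-x\|^2/\kappa$ for all $p\in X^*$, and $\mu\sqrt{D(x)}\le g(x)$.*

*Proof.* For $i\in\mathcal I^*$,
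$$\bar x(i)\ln\frac1{x(i)}\le\sum_{k\in\mathcal I^*}\bar x(k)\ln\frac1{x(k)}\le R+1+\ln n,$$
so $x(i)\ge\kappa$. By (2), choose $p\in X^*$ with $\|p-x\|\le Hg(x)$. Terms of $\mathrm{KL}(p\|x)$ with $p(i)\le x(i)$ are nonpositive. Every other term has $i\in\mathcal I^*$ and equals
$$(p(i)-x(i))\ln\frac{p(i)}{x(i)}+x(i)\ln\frac{p(i)}{x(i)}\le(L+1)(p(i)-x(i)).$$
Hence $D(x)\le\Lambda g(x)$.

If $x$ is supported in $\mathcal I^*$, then $\ln z\le z-1$ gives, for any $p\in X^*$,
$$\mathrm{KL}(p\|x)\le\sum_{i\in\mathcal I^*}\frac{(p(i)-x(i))^2}{x(i)}\le\frac{\|p-x\|^2}\kappa.$$
The last claim follows from this and (2). ∎

To control motion along $X^*$, define for $p\in X^*$
$$V_t(p)=\mathrm{KL}(p\|x_t)-D_t=\mathrm{KL}(p\|u_t)-Q_t\ge0.$$
Also put $r_t=\|p_{t+1}-x_t\|$ and $\beta_t=\sum_{j\notin\mathcal J^*}y_t(j)$.

Applying (4) with $p=p_{t+1}$ gives $D_{t+1}\ge D_t+\varphi_t-\eta_tp_{t+1}^T\ell_t$. Columns in $\mathcal J^*$ contribute zero to $p_{t+1}^T\ell_t$. Any other column $j$ in the support of $y_t$ has $x_t^TBe_j=-g(x_t)\le0$, so $p_{t+1}^TBe_j\le r_t$ by (1). Therefore

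$$\varphi_t-(D_{t+1}-D_t)\le\eta_t\beta_tr_t.\tag{10}$$

Every $p\in X^*$ has $p^T\ell_t\ge\beta_t\gamma(p)$. So (4) and (10) yield

$$V_{t+1}(p)-V_t(p)\le\eta_t\beta_t\,(r_t-\gamma(p)).\tag{11}$$

Unlike (8), this inequality has no $\eta_t^2$ term that could accumulate over time.

**Lemma 2.** *Let $\Phi_t=\sum_{s<t}\varphi_s$. For all $t$, $\mathrm{KL}(\bar x\|x_t)\le R+1$ and $\Phi_t\le R+1$.*

*Proof.* Let $t_0\le\infty$ be the first stage with $D_t\le\theta$. Suppose $t<t_0$ and $\mathrm{KL}(\bar x\|x_t)\le R$. Lemma 1 gives $g(x_t)\ge\theta/\Lambda\ge\eta_t$. By (4), $\varphi_t\le0$ and $\mathrm{KL}(\bar x\|x_{t+1})\le R$. Hence $\mathrm{KL}(\bar x\|x_t)\le R$ and $\Phi_t\le0$ for all $t\le t_0$.

For $t\ge t_0$, we show by induction that $D_t\le\theta$ and $V_t(\bar x)\le R$. Both hold at $t_0$, and together they imply $\mathrm{KL}(\bar x\|x_t)\le R+1$. Given them at stage $t$, Lemma 1 and (8) give
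$$D_{t+1}\le(1-\eta_t/\Lambda)\theta+\eta_t\eta_0=\theta.$$
By Pinsker's inequality, $r_t\le\sqrt{2\theta}+\eta_t/2\le\gamma/2$. Then (11) gives $V_{t+1}(\bar x)\le V_t(\bar x)$, which completes the induction.

Adding (10) and (11) shows that $\Phi_t-D_t+V_t(\bar x)$ is nonincreasing for $t\ge t_0$, because $2r_t\le\gamma$. It is at most $R$ at $t_0$. Hence $\Phi_t\le R+\theta$. ∎

By Lemma 2 and (6), Lemma 1 applies to every $x_t$ and every $u_t$.

**Lemma 3.** *For all $t$, $q_t\le D_t\le\Lambda\varepsilon_t$ and $\sqrt{Q_t}\le(7\Lambda/\mu)\varepsilon_t$.*

*Proof.* Both claims hold at $t=1$, since $Q_1\le D_1\le R\le\Lambda$. Assume them at stage $t$.

If $g(x_t)\ge\eta_t/4$, then (8) and Lemma 1 give
$$D_{t+1}\le D_t-\eta_tg(x_t)/2\le(1-2c\eta_t)D_t\le\Lambda\varepsilon_{t+1}.$$
Otherwise $D_t\le\Lambda\eta_t/4$, and $D_{t+1}\le\Lambda\eta_t/4+\eta_t^2/8\le\Lambda\varepsilon_{t+1}$.

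Next, (5) and $c\eta_t\le1/128$ give
$$a_t\le(2\Lambda e^{c\eta_t}+1/8)\varepsilon_{t+1}\le3\Lambda\varepsilon_{t+1}.$$
If $g(u_t)\ge2a_t$, then (9) and Lemma 1 give
$$Q_{t+1}\le Q_t-\eta_tg(u_t)/2\le e^{-2c\eta_t}Q_t,$$
and the claim follows from (5). Otherwise Lemma 1 gives $Q_t\le4a_t^2/\mu^2$, and
$$Q_{t+1}\le Q_t+\eta_ta_t\le(36\Lambda^2/\mu^2+3\Lambda)\varepsilon_{t+1}^2\le(7\Lambda/\mu)^2\varepsilon_{t+1}^2.\qquad∎$$

**Lemma 4.** *Let $\omega_t$ be nonincreasing with $\omega_t\ge\max\{\eta_t,q_t,\sqrt{Q_t}\}$. Put $K=36/(\gamma\sqrt\kappa)$. There is $x^*\in X^*$ such that for all $t$,*
$$\|x_t-x^*\|\le(K+2)\omega_t,\qquad\mathrm{KL}(x^*\|x_t)\le(K^2\omega_t^2+q_t)/\kappa.$$

*Proof.* Fix $t$ and put $\lambda=4\omega_t/\gamma$. We claim that

$$\|p_s-u_t\|\le9\lambda/\sqrt\kappa=K\omega_t\qquad\text{for all }s\ge t.\tag{12}$$

This is trivial if $\lambda>1$. Otherwise let $p=(1-\lambda)p_t+\lambda\bar x\in X^*$, so that $\gamma(p)\ge\lambda\gamma=4\omega_t$. For $s\ge t$, (7) gives
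$$r_s\le(2+\sqrt2)\omega_{s+1}+\eta_s/2\le4\omega_t.$$
By (11), $V_s(p)$ is therefore nonincreasing for $s\ge t$.

We have $\|p_s-u_s\|\le\sqrt{2Q_s}\le\lambda$ for $s\ge t$. In particular $\|p-u_t\|\le3\lambda$. Lemma 1 now gives
$$\mathrm{KL}(p\|u_s)=V_s(p)+Q_s\le\mathrm{KL}(p\|u_t)+Q_s\le10\lambda^2/\kappa.$$
Hence $\|p-u_s\|\le5\lambda/\sqrt\kappa$. The triangle inequality along $p_s,u_s,p,u_t$ proves (12).

Let $x^*$ be a cluster point of $(p_s)$. By (12), $\|x^*-u_t\|\le K\omega_t$ for every $t$, which gives the norm bound. The KL bound follows from (6), Lemma 1 and $-\ln(1-q_t)\le q_t/(1-q_t)\le q_t/\kappa$. ∎

*Proof of Theorem 1.* Since $\eta_t$ is nonincreasing, $\varepsilon_t$ is nonincreasing and $\eta_t\le\varepsilon_t\le1$. Part (a) follows from Lemmas 3 and 4 with $\omega_t=(7\Lambda/\mu)\varepsilon_t$.

Now let $x_1$ be uniform, and put $z_t=\sum_{s<t}\eta_s\ell_s=\tau_tB\hat y_t$. By (3),
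$$x_t(i)=n^{-1}e^{z_t(i)-\Phi_t}.$$
Since $x_t(i)\le1$, Lemma 2 gives $z_t(i)\le2\ln n+1$. This is (b).

For (c), note that $q_t=0$ if $\mathcal I^*=\mathcal I$, and we may then take $c'=1$. Otherwise, Assumption 1 and compactness of $Y^*$ give $c'>0$ with $e_i^TBy\le-c'$ for all $i\notin\mathcal I^*$ and $y\in Y^*$. By (b) and (2), $\hat y_t$ lies within $H(2\ln n+1)/\tau_t$ of $Y^*$. Thus
$$z_t(i)\le-c'\tau_t+H(2\ln n+1)\qquad(i\notin\mathcal I^*).$$
Summing (4) with $p=\bar x$ gives $\Phi_t\ge-\mathrm{KL}(\bar x\|x_1)\ge-\ln n$, so $x_t(i)\le e^{z_t(i)}$. Consequently

$$q_t\le C_1e^{-c'\tau_t},\qquad C_1=ne^{H(2\ln n+1)}.\tag{13}$$

Inserting (13) into Lemma 4 proves (c). ∎

### 3.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* By (4), any schedule satisfies

$$\mathrm{KL}(p\|x_t)\le\ln n+\tfrac18\sum_{s<t}\eta_s^2\qquad(p\in X^*).\tag{14}$$

(a) The default schedule is decreasing, and $\eta_1\le T^{-1/3}$. The finitely many horizons $T<\eta_0^{-3}$ are covered by (14) after enlarging $C$. For the others Theorem 1 applies, and (5) unrolls to
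$$\varepsilon_T=\max\Big\{e^{-c\tau_T},\ \max_{s<T}\eta_se^{-c(\tau_T-\tau_{s+1})}\Big\}.$$
Put $k_s=T/(s+T^{2/3})$, so that $\eta_s=k_s^2/T\le1$. Comparison with an integral gives $\tau_T-\tau_s\ge k_s-k_T\ge k_s-1$. Hence
$$\eta_se^{-c(\tau_T-\tau_{s+1})}\le\frac{e^{2c}k_s^2e^{-ck_s}}T\le\frac{4e^{2c-2}}{c^2T}\le\frac1{c^2T}.$$
Also $\tau_T\ge T^{1/3}/2-1$, so $e^{-c\tau_T}=O(1/T)$.

(b) Suppose a schedule in Theorem 1 satisfies $\eta_{t+1}\ge e^{-c\eta_t}\eta_t$ for all $t$. Then $\eta_t\le2\eta_{t+1}\le\eta_{t+1}/\eta_1$, and induction in (5) gives

$$\varepsilon_t\le\eta_t/\eta_1.\tag{15}$$

The stated schedule qualifies, because $\eta_{t+1}=\eta_t/(1+c\eta_t)$. It also has $\eta_t\le1/(ct)$.

(c) By (14), $\mathrm{KL}(\bar x\|x_t)\le R:=\ln n+\frac18\sum_s\eta_s^2$ for all $t$. Define $\eta_0$ and $c$ with this $R$. Choose $t_1$ such that $\eta_{t_1}\le\eta_0$ and $ch(t_1)\ge1$. For $t\ge t_1$,
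$$\eta_{t+1}/\eta_t\ge t/(t+1)\ge e^{-1/t}\ge e^{-c\eta_t}.$$
Theorem 1(a) was proved for any positive start with $\mathrm{KL}(\bar x\|x_1)\le R$. Apply it and (15) to the trajectory starting at $x_{t_1}$. The earlier stages are covered by (14). ∎

*Proof of Theorem 3.* The induction below is Goffin's argument for geometric steps [7], with $q_t$ as a perturbation. Take $R=\ln n$, and put
$$M=\max\Big\{\frac{12}\mu,\ \frac{\sqrt{R+1}}{\eta_0}\Big\},\qquad\rho_0=\max\Big\{\sqrt{1-\frac\mu{4M}},\ e^{-c'\eta_0/2}\Big\}.$$
We claim that if $\sqrt{Q_t}\le M\eta_t$, $q_t\le\eta_t$ and $\eta_{t+1}=\rho\eta_t$, then $\sqrt{Q_{t+1}}\le M\eta_{t+1}$. Indeed, (9) and Lemma 1 give
$$Q_{t+1}\le Q_t-\mu\eta_t\sqrt{Q_t}+3\eta_t^2.$$
If $\sqrt{Q_t}\le M\eta_t/2$, the right side is at most $M^2\eta_t^2/2$. Otherwise it is at most $(M^2-\mu M/2+3)\eta_t^2\le(M^2-\mu M/4)\eta_t^2$. Both bounds are at most $M^2\rho^2\eta_t^2$, which proves the claim. By Lemma 2, $\sqrt{Q_t}\le M\eta_0$ at every stage, so the induction can start whenever $\eta_t=\eta_0$.

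(a) Here $q_t=0$, so $\sqrt{Q_t}\le M\eta_t$ for all $t$. Apply Lemma 4 with $\omega_t=M\eta_t$.

(b) For $N\le t\le T$, we have $\eta_t\ge\eta_0\rho^N\ge\eta_0e^{-c'\eta_0N/2}$. By (13), $q_t\le C_1e^{-c'\eta_0(N-1)}$. Hence $q_t\le\eta_t$ on this range once $N$ exceeds a constant depending only on the game. The claim and (7) then give $\mathrm{dist}(x_T,X^*)\le(2+2M)\eta_0\rho^{T-N}$. Smaller horizons are covered by enlarging $C$. ∎

## 4 Examples and Lower Bounds

In this section the start is uniform, and Player Y uses pure best responses with arbitrary tie-breaking. The rates $\eta_t\ge0$ are arbitrary. They may be large or non-monotone, and may depend on the game, the horizon and the play. We use unnormalized matrices, since rescaling a matrix only rescales the rates.

Both examples have three rows. For a strategy $x$ with positive entries, write
$$d=x(1)-x(2),\quad q=x(3),\quad\sigma=\frac12\ln\frac{x(1)}{x(2)},\quad w=\ln\frac{x(3)}{\sqrt{x(1)x(2)}}.$$

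First, consider
$$G=\begin{pmatrix}2&-2&1&-1\\-2&2&-1&1\\2&2&-1&-1\end{pmatrix}.$$
Against $x$, the columns pay $2d+2q$, $-2d+2q$, $d-q$ and $-d-q$. Their minimum is at most $-|d|-q$. So the value is $0$, the unique optimal strategy of Player X is $x^*=(\frac12,\frac12,0)$, and $g(x)\ge|d|+q$.

**Theorem 4.** *In the game $G$, for every sequence of nonnegative learning rates, every sequence of pure best responses and every $t\ge1$,*
$$g(x_t)\ge\frac1{6t-3},\qquad\|x_t-x^*\|\ge\frac1{6t-3},\qquad\mathrm{KL}(x^*\|x_t)\ge\frac1{12t}.$$
*For a constant rate $\eta>0$, moreover, $\limsup_t\mathrm{KL}(x^*\|x_t)\ge\frac14\tanh(\eta/2)$.*

*Proof.* Let $\Gamma_t=\min\{x_t(1),x_t(2)\}/x_t(3)$, so that $\Gamma_1=1$.

In columns 1 and 2, row 3 has a largest entry. Playing either column therefore gives $\Gamma_{t+1}\le\Gamma_t$.

Column 3 or 4 can be a best response only if $-|d_t|-q_t\le-2|d_t|+2q_t$, that is, $|d_t|\le3q_t$. Each of these columns leaves one of the ratios $x(1)/x(3)$ and $x(2)/x(3)$ unchanged. So, whatever $\eta_t$ is,
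$$\Gamma_{t+1}\le\frac{\max\{x_t(1),x_t(2)\}}{x_t(3)}=\Gamma_t+\frac{|d_t|}{q_t}\le\Gamma_t+3.$$

Thus $\Gamma_t\le3t-2$, and
$$1=2\Gamma_tq_t+|d_t|+q_t\le(6t-3)q_t+|d_t|.$$
Both $g(x_t)$ and $\|x_t-x^*\|$ are at least $|d_t|+q_t$, which proves the first two bounds. If $|d_t|\le\frac12$, then $\mathrm{KL}(x^*\|x_t)\ge q_t\ge1/(12t)$ by (6). Otherwise Pinsker's inequality gives $\mathrm{KL}(x^*\|x_t)\ge1/8$.

Now let the rate be constant. Suppose columns from $\{3,4\}$ are played at two consecutive stages. The first of them changes $\sigma$ by $\pm\eta$, so $|\sigma|\ge\eta/2$ at one of the two stages. At that stage $3q\ge|d|=(1-q)\tanh|\sigma|$, and hence $q\ge\frac14\tanh(\eta/2)$. If this happens infinitely often, we are done.

Otherwise, columns 1 and 2 are eventually played at least every second stage. They raise $w$ by $2\eta$, while columns 3 and 4 lower it by $\eta$. So $w_t\to\infty$, and $\mathrm{KL}(x^*\|x_t)\ge w_t-\ln2\to\infty$. ∎

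**Remark.** Theorem 4 shows that Theorem 2(a) and (b) have the optimal order, and that the $O(\eta^2)$ bound can fail without Assumption 1. The restriction to pure best responses is needed. In $G$, the mixture $(0,0,\frac12,\frac12)$ is a best response whenever $d=0$. Playing it at every stage keeps $d=0$ and gives $q_t=O(e^{-\tau_t})$.

Second, for $0<a\le1$, consider
$$G_a=\begin{pmatrix}1&-1\\-1&1\\-a&-a\end{pmatrix}.$$
This game has a unique NE, again with $x^*=(\frac12,\frac12,0)$. Up to sign conventions, $G_1$ is the example used in boosting to show that line search is slow [15]. By Theorem 3(b), a suitable schedule solves it with exponentially small error at a known horizon. The next result shows what is lost when accuracy is required at all stages.

**Proposition 1.** *With pure best responses:*

*(a) In $G_a$, every sequence of rates has $\limsup_tt\|x_t-x^*\|\ge1/(4a)$.*

*(b) No single predetermined sequence of rates gives $\|x_t-x^*\|=O(1/t)$ in every $G_a$.*

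*(c) If (3) is replaced by $x_t(i)\propto\exp(\eta_t\sum_{s<t}e_i^TG_1y_s)$, then every sequence of rates has $\|x_t-x^*\|=\Omega(\ln t/t)$ along even $t$.*

*Proof.* If $\|x-x^*\|\le\frac14$, then $x(1),x(2)\ge\frac14$, and hence

$$\|x-x^*\|\ge\max\{|\sigma|/2,\ e^w/4\}.\tag{16}$$

Under (3), we have $|\sigma_{t+1}-\sigma_t|=\eta_t$ and $w_t=-a\tau_t$.

(a) Suppose $\|x_t-x^*\|\le b/t$ for all large $t$. By (16), $\eta_t\le4b/t$ for all large $t$, so $\tau_t\le4b\ln t+O(1)$. Using (16) again gives $\|x_t-x^*\|=\Omega(t^{-4ab})$. This forces $4ab\ge1$.

(b) As in (a), an $O(1/t)$ bound in $G_1$ forces $\tau_t\le4b\ln t+O(1)$ for some $b$. For $a<1/(4b)$, the same rates give error $\Omega(t^{-4ab})$ in $G_a$, which is not $O(1/t)$.

(c) For even $t$, $\sigma_t$ is an odd multiple of $\eta_t$, and $w_t=-\eta_t(t-1)$. If $\eta_t\ge\ln t/(2t)$, then $|\sigma_t|\ge\ln t/(2t)$. Otherwise $e^{w_t}\ge t^{-1/2}$. In both cases (16) gives the claim. ∎

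Part (b) shows that the unbounded factor $h$ in Theorem 2(c) cannot be removed. Also, with a constant rate $\eta\le1$ in $G_a$, one of any two consecutive stages has $|\sigma|\ge\eta/2$. By (16) and Pinsker's inequality, $\limsup_t\mathrm{KL}(x^*\|x_t)\ge\eta^2/32$. So the order $\eta^2$ under Assumption 1 is attained.

## 5 Conclusion and Future Work

With suitable learning rates in (3), Hedge against a best-responding opponent reaches last-iterate error $O(1/T)$ in every finite zero-sum game, with a game-dependent constant. One $3\times4$ game with pure best responses shows that no learning rates achieve a better order in general. Under Assumption 1, a schedule tuned to the game and the horizon gives exponentially small error.

Several limitations remain. The last-iterate statements concern Player X, while Player Y is controlled only through a weighted average. The constant $C$ obtained from our proof can be exponential in $1/\min_{i\in\mathcal I^*}\bar x(i)$, and we do not know whether this is necessary. Assumption 1 is sufficient for a linear rate at a known horizon, but we have not characterized all games that admit one. It is also open whether an adaptive rule that knows neither the game nor the horizon can attain $O(1/t)$ at every stage.
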